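\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mA}{\mathbf{A}}\newcommand{\mB}{\mathbf{B}}\newcommand{\mC}{\mathbf{C}}
\newcommand{\mF}{\mathbf{F}}\newcommand{\mG}{\mathbf{G}}\newcommand{\mI}{\mathbf{I}}
\newcommand{\mK}{\mathbf{K}}\newcommand{\mM}{\mathbf{M}}\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}}\newcommand{\mS}{\mathbf{S}}\newcommand{\mT}{\mathbf{T}}
\newcommand{\mU}{\mathbf{U}}\newcommand{\mV}{\mathbf{V}}\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\lmin}{\lambda_{\min}^+}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\dist}{dist}
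\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}

\begin{document}
\title{Inexact Sketch-and-Project with a Residual Stopping Rule:\\
Tolerance $\eta$ Costs a Factor $(1-\eta)^2$ in Sketch Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each iteration of an inexact sketch-and-project method solves a sketched linear
system approximately. The known linear rates require the error of this solve to
be small in a norm that cannot be observed. Iterative solvers, however, are
normally stopped when the relative residual falls below a tolerance $\eta$, and
converting one criterion into the other costs a condition number. We show that
over many iterations the cost is of a different kind. For every consistent system
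and every $\eta<1$, solving Gaussian sketches of size $q$ to relative residual
$\eta$ gives the rate of \emph{exact} projections onto sketches of size nearly
$(1-\eta)^2q$, up to a constant cap on the rate and a delay logarithmic in the
condition number. This holds for every inner solver that does not overshoot,
including CG with any preconditioner and MINRES. For this class of solvers, both
the factor $(1-\eta)^2$ and the order of the delay are optimal. We also prove a
counterpart for randomized block Kaczmarz and randomized block coordinate descent.
\end{abstract}

\noindent\textbf{Keywords} Inexact methods $\cdot$ Sketch-and-project $\cdot$
Forcing term $\cdot$ Block Kaczmarz $\cdot$ Block coordinate descent $\cdot$
Effective dimension

\noindent\textbf{Mathematical Subject Classifications} 65F10 $\cdot$ 68W20
$\cdot$ 65Y20 $\cdot$ 15B52 $\cdot$ 90C20

\section{Introduction}
Sketch-and-project methods benefit from large sketches, because a large sketch
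removes the effect of the leading singular values on the rate \cite{DR,DY}. Large
sketches also call for an iterative inner solver, and hence for a stopping rule.
The default rule of such solvers is a bound on the relative residual. In the
theory of inexact Newton methods this bound is called the forcing term \cite{DES}.

The two choices appear to conflict. A residual is typically dominated by the
leading singular directions, so a solver can pass the test while ignoring the
directions for which the large sketch was drawn. This paper asks how much of the
exact rate survives a fixed forcing term.

\subsection{The Setting}
Let $\mA x=b$ be consistent, with $0\neq\mA\in\R^{m\times n}$. Let $\mB$ be
positive definite, and let $x_*$ be the solution closest to $x_0$ in the
$\mB$-norm. Given independent, identically distributed sketches
$\mS_k\in\R^{m\times q}$, we consider
\begin{equation}\label{eq:method}
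x_{k+1}=x_k+\mB^{-1}\mA^\top\mS_k\lambda_k,\qquad
\mM_k:=\mS_k^\top\mA\mB^{-1}\mA^\top\mS_k,\qquad
d_k:=\mS_k^\top(b-\mA x_k),
\end{equation}
where $\lambda_k$ is an approximate solution of $\mM_k\lambda=d_k$.

\paragraph{Exact updates:}
The choice $\lambda_k^*=\mM_k^\dagger d_k$ gives the method of Gower and
Richt\'arik \cite{GR}. It satisfies
\[
\E\|x_k-x_*\|_\mB^2\le\bigl(1-\lmin(\mW_q)\bigr)^k\|x_0-x_*\|_\mB^2,\qquad
\mW_q:=\mB^{-1/2}\,\E[\mA^\top\mS_k\mM_k^\dagger\mS_k^\top\mA]\,\mB^{-1/2},
\]
whenever $\mW_q$ has the same rank as $\mA$. Here $\lmin$ is the smallest nonzero
eigenvalue, and the subscript records the sketch size. No larger constant is
valid for all $x_0$ and $k$.

\paragraph{Inexact updates:}
Loizou and Richt\'arik \cite[Theorem 7]{LR} showed that if
\begin{equation}\label{eq:energy}
\E\bigl[\|\lambda_k-\lambda_k^*\|_{\mM_k}^2\mid x_k,\mS_k\bigr]
\le\theta\,\|\lambda_k^*\|_{\mM_k}^2
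\end{equation}
with $\theta<1$, then the same bound holds with rate $(1-\theta)\lmin(\mW_q)$.
Both sides of \eqref{eq:energy} involve the unknown $\lambda_k^*$.

\subsection{Contributions}
We replace \eqref{eq:energy} by the test $\|\mM_k\lambda_k-d_k\|\le\eta\|d_k\|$.
Condition \eqref{eq:energy} multiplies the rate by $1-\theta$. We find that the
residual test instead multiplies the \emph{sketch size} by $(1-\eta)^2$.

Section~\ref{sec:rule} states the method and explains why the error alone cannot
be used to analyze it. Section~\ref{sec:general} gives a general convergence
theorem, based on a potential that combines the error with the residual of the
full system. Section~\ref{sec:sketches} contains the main result,
Theorem~\ref{thm:gauss}, and its counterpart for sampled blocks.
Section~\ref{sec:lower} shows that above the threshold $(1-\eta)^2q$ the method
can stall on systems that exact updates solve in one step.
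Table~\ref{tab:summary} collects the results.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|c|}
\hline
Sketch & Regime & Conclusion & Theorem\\ \hline\hline
Gaussian & $\ell/q<(1-\eta)^2$
 & rate $\min\{\lmin(\mW_\ell),\text{const}\}$, delay $O(\log\kappa)$ & \ref{thm:gauss}\\ \hline
Sampling & $q\gtrsim N/(1-\eta)^2$, up to a log
 & rate $\gtrsim\min\{\frac{\alpha_r}{\alpha_r+\gamma},\frac{1-\eta}{\log4\kappa}\}$ & \ref{thm:sampling}\\ \hline
Gaussian & $\ell/q>(1-\eta)^2$
 & $\lmin(\mW_\ell)=1$, yet an admissible solver stalls & \ref{thm:sharp}\\ \hline
Gaussian & $\ell/q>1-\eta^2$
 & $\lmin(\mW_\ell)=1$, yet MINRES stalls & \ref{thm:minres}\\ \hline
Gaussian & any $\eta>0$
 & a delay of order $\log\kappa$ can occur & \ref{thm:delay}\\ \hline
\end{tabular}
\caption{\small Sketches of size $q$ solved to relative residual $\eta$. In the
Gaussian rows $q$ is large and $\ell/q$ is fixed. The last three rows concern
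particular matrices. $N$ is the leverage bound \eqref{eq:lev}.}
\label{tab:summary}
\end{table}

\subsection{Notation}
Let $r$ be the rank of $\mA$ and let $\mA\mB^{-1/2}=\mU\mK^{1/2}\mQ^\top$ be a thin
singular value decomposition, where
$\mK=\operatorname{diag}(\alpha_1,\dots,\alpha_r)$ and
$\alpha_1\ge\dots\ge\alpha_r>0$. Put $\kappa:=\alpha_1/\alpha_r$. We use the
coordinates
\[
e_k:=\mQ^\top\mB^{1/2}(x_k-x_*),\qquad
\mC_k:=\mS_k^\top\mU\mK^{1/2},\qquad g_k:=-\mC_k^\top\lambda_k .
\]
Since $x_k-x_*$ lies in the range of $\mB^{-1}\mA^\top$,
\[
\|e_k\|=\|x_k-x_*\|_\mB,\quad\|e_k\|_\mK=\|\mA x_k-b\|,\quad
\mM_k=\mC_k\mC_k^\top,\quad d_k=-\mC_ke_k,\quad e_{k+1}=e_k-g_k .
\]
For $\gamma>0$ let $\mT:=\mK(\mK+\gamma\mI)^{-1}$. Its smallest eigenvalue is
$\mu=\alpha_r/(\alpha_r+\gamma)$. Its trace, the effective dimension, is the
following function of $\mu$:
\begin{equation}\label{eq:df}
\df(\mu):=\sum_{i=1}^r\frac{\alpha_i\mu}{\alpha_r+(\alpha_i-\alpha_r)\mu}=\tr\mT .
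\end{equation}
On $[0,1]$ this function is continuous, increasing and concave, with $\df(0)=0$.
We write $s_{\min}$ for the least singular value. Logarithms are natural.

\section{Update Rules with a Residual Test}\label{sec:rule}

\subsection{The Method}
Fix $\eta\in[0,1)$. We call $\lambda_k$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\|\mM_k\lambda_k-d_k\|\le\eta\|d_k\|
\qquad\text{and}\qquad
\lambda_k^\top(d_k-\mM_k\lambda_k)\ge0 .
\end{equation}
The second condition rules out overshooting. It says that the inner dual objective
$\lambda^\top d_k-\frac12\lambda^\top\mM_k\lambda$ is nondecreasing on the segment
from $0$ to $\lambda_k$. Both conditions can be checked from the inner residual.

\begin{algorithm}[H]
\caption{Sketch-and-project with forcing term $\eta$}\label{alg}
\begin{algorithmic}[1]
\Require sketch distribution, matrix $\mB\succ0$, tolerance $\eta\in[0,1)$, point $x_0$
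\For{$k=0,1,2,\dots$}
\State Draw $\mS_k$ independently of the past
\State Run an inner solver on $\mM_k\lambda=d_k$ until its iterate $\lambda_k$ satisfies \eqref{eq:adm}
\State $x_{k+1}=x_k+\mB^{-1}\mA^\top\mS_k\lambda_k$
\EndFor
\end{algorithmic}
\end{algorithm}

The inner solver may be nonlinear or randomized, and it may depend on the whole
past. In our coordinates, with the index $k$ dropped, \eqref{eq:adm} becomes
\begin{equation}\label{eq:adm2}
\|\mC(e-g)\|\le\eta\|\mC e\|
\qquad\text{and}\qquad
\|g\|^2\le\|e\|^2-\|e-g\|^2 .
\end{equation}
We call such steps $g$ admissible too. In particular, the error never increases.

The residual test implies \eqref{eq:energy} only with $\theta=\eta^2\kappa(\mM_k)$,
where $\kappa(\mM_k)$ is the ratio of the extreme nonzero eigenvalues. The existing
theory therefore needs $\eta<\kappa(\mM_k)^{-1/2}$. For a single step the
dependence on conditioning is real. An admissible step may remove only a fraction
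$O(1/\kappa)$ of the squared error where the exact step removes all of it
(Remark~\ref{rem:onestep}). We will show that such steps reduce the residual of the
full system, and so cannot go on for long.

\subsection{Special Cases}
Standard solvers satisfy the second condition in \eqref{eq:adm} automatically.

\begin{lem}\label{lem:solvers}
When started from $0$, all iterates of CG, with any positive definite
preconditioner, satisfy $\lambda^\top(d-\mM\lambda)\ge0$. So do all iterates of
unpreconditioned MINRES.
\end{lem}
\begin{proof}
A CG residual is orthogonal to the Krylov space containing the iterate, so equality
holds. Now let $\lambda^0=0,\lambda^1,\dots,\lambda^j$ be the unpreconditioned CG
iterates. Their affine hull is the $j$th Krylov space, and their residuals are
mutually orthogonal. Hence the $j$th MINRES iterate is $\sum_iw_i\lambda^i$, where
$w$ minimizes $\sum_iw_i^2\|d-\mM\lambda^i\|^2$ subject to $\sum_iw_i=1$. These
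weights are nonnegative, and the set $\{\lambda:\lambda^\top(d-\mM\lambda)\ge0\}$
is convex.
\end{proof}

The inner system is consistent, so these solvers reach an admissible point even
when $\mM$ is singular. MINRES yields the same steps $g$ as LSQR or CGLS applied to
the sketched equations. Any other convergent solver can be used if its iterate is
multiplied by $\lambda^\top d/\lambda^\top\mM\lambda$ before the test.

If the columns of $\mS_k$ are multiples of coordinate vectors, then $\mB=\mI$ gives
inexact randomized block Kaczmarz (iRBK). For $\mA\succ0$, the choice $\mB=\mA$
gives inexact randomized block coordinate descent (iRBCD).

\subsection{Other Related Work}
Forcing terms were introduced by Dembo, Eisenstat and Steihaug \cite{DES}. There the
test is applied to the full Newton system, so it contracts the full residual
directly. Hanke \cite{Hanke} combined a test of this kind with monotonicity of the
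error to study nonlinear ill-posed problems. Inexact block coordinate descent has
been analyzed under bounds on the optimality gap of the subproblem \cite{TRG}.
Residual tolerances that tend to zero can enforce such bounds \cite{Maia}.

Derezi\'nski and Rebrova \cite{DR} related $\lmin(\mW_q)$ to the tail of the
spectrum. Under a condition on the stable rank, they also showed that $\mW_q$ is
close to a matrix of the form $\mT$. The solvers of \cite{DY,DLNR,DNRY} obtain rates
governed by the spectral tail with inexact projections. They require the computed
step to be close to the exact or regularized step, and they ensure this by building
a preconditioner for each block. Our results need neither closeness nor a
preconditioner. The methods of \cite{DLNR,DNRY} also use momentum, which we do not
treat.

One of our tools comes from statistical learning. Lemma~\ref{lem:gordon} is a variant
of the ``optimistic rate'' of Zhou, Koehler, Sutherland and Srebro
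\cite[Theorem 1]{ZKSS}. Like theirs, it is derived from Gordon's inequality
\cite{Gordon}. The splitting of the spectrum in Appendix~\ref{app:gauss} is also
standard in that literature. We know of no earlier bound that preserves the
spectral-tail rate under a fixed residual tolerance.

\section{Convergence Under a General Assumption}\label{sec:general}

\subsection{Assumption on the Sketch}
We need to transfer a reduction of the sketched residual to the full residual. The
transfer may fail by an amount that depends on the distance from $g$ to the
deterministic step $\mT e$.

\begin{assumption}\label{ass}
There are $\gamma>0$ and $\nu,\delta,p\in(0,1)$ with the following property. For each
$e\neq0$ there are an event $\cG$ and an integrable real random variable $Z$, both
determined by the sketch, such that
\[
\Prob(\cG)\ge1-p,\qquad\E[Z\mid\cG]\le(1-\delta)(1-\nu),
\]
and on $\cG$ every admissible $g$ satisfies
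\begin{equation}\label{eq:transfer}
\|e-g\|_\mK^2\le Z\|e\|_\mK^2+\nu\|g-\mT e\|_{\mK+\gamma\mI}^2 .
\end{equation}
\end{assumption}

Given these parameters, set
\begin{equation}\label{eq:params}
\mu:=\frac{\alpha_r}{\alpha_r+\gamma},\quad c:=\frac{1-\nu}{\nu},\quad
\tau:=\frac\mu\delta,\quad\Lambda:=1+2c\delta\kappa,\quad
V(e):=\frac c\gamma\|e\|_\mK^2 .
\end{equation}
We center \eqref{eq:transfer} at $\mT e$ because of the identity
\begin{equation}\label{eq:identity}
\|g-\mT e\|_{\mK+\gamma\mI}^2=\|e-g\|_\mK^2+\gamma\|g\|^2-\gamma\,e^\top\mT e .
\end{equation}
It follows by expanding the square and using $\mK(\mI-\mT)=\gamma\mT$. Insert
\eqref{eq:identity} into \eqref{eq:transfer}, divide by $\nu\gamma$, and use
\eqref{eq:adm2} and $\mT\succeq\mu\mI$. On $\cG$ this gives
\begin{equation}\label{eq:descent}
\|e-g\|^2+V(e-g)\le(1-\mu)\|e\|^2+\frac{Z}{1-\nu}V(e).
\end{equation}
So the sum of the error and the scaled residual contracts on average, even when the
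error alone barely changes.

\subsection{Convergence Result}
Using this sum as a potential would give a delay of order $\mu^{-1}\log\kappa$, and
the potential could grow by a factor of order $\kappa$ outside $\cG$. We avoid both
problems by using
\begin{equation}\label{eq:potential}
\Phi(e):=\|e\|^{2(1-\tau)}\bigl(\|e\|^2+V(e)/\tau\bigr)^\tau .
\end{equation}

\begin{thm}\label{thm:general}
Let Assumption~\ref{ass} hold with $\mu\le\min\{\delta,1/2\}$. Then the iterates of
Algorithm~\ref{alg} satisfy
\[
\E\|x_k-x_*\|_\mB^2\le\Lambda^\tau\bigl(1-(1-p)\mu+\zeta\bigr)^k\|x_0-x_*\|_\mB^2
\]
for either of the following values of $\zeta$:
\begin{enumerate}
\item[(i)] $\zeta=p(\Lambda^\tau-1)$.
\item[(ii)] $\zeta=\tau L\sqrt p$, provided that for each $e\ne0$ there is a function
$\Xi\ge1$ of the sketch with $\E\Xi^2\le L^2$ and
$V(e-g)\le\Xi\,(V(e)+\|g\|^2)$ for all admissible $g$.
\end{enumerate}
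\end{thm}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

\section{Complexity Results for Specific Sketches}\label{sec:sketches}

\subsection{Gaussian Sketches}
Here $\mS_k$ has independent standard normal entries, and $\mW_\ell$ refers to such
a sketch with $\ell$ columns. To compare with the exact method we need an
\emph{upper} bound on its rate. The following one holds for every spectrum.

\begin{lem}\label{lem:exact}
For every $\ell\ge1$ we have $\df\bigl(\lmin(\mW_\ell)\bigr)\le\ell+3$.
\end{lem}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

\begin{thm}\label{thm:gauss}
Let the sketches be Gaussian with $q$ columns. Let $\sigma\ge q^{-1/2}$ and let the
integer $\ell\ge1$ satisfy
\begin{equation}\label{eq:size}
\sqrt\ell\le(1-\eta-\sigma)\sqrt q-9\sqrt{\log q}.
\end{equation}
Set $\mu:=\min\{\lmin(\mW_\ell),\sigma/4\}$ and $k_0:=\frac4\sigma\log(3\kappa)$.
Then the iterates of Algorithm~\ref{alg} satisfy
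\begin{equation}\label{eq:main}
\E\|x_k-x_*\|_\mB^2\le(1-\mu)^{k-k_0}\|x_0-x_*\|_\mB^2\qquad\text{for all }k\ge0 .
\end{equation}
More generally, \eqref{eq:main} holds for every $\mu\in(0,\sigma/4]$ with
$\df(\mu)\le\ell+3$.
\end{thm}
\begin{proof}See Appendix~\ref{app:gauss}.\end{proof}

Condition \eqref{eq:size} does not involve $\mA$, $\mB$ or the dimensions of the
system. For small $\sigma$ and large $q$, it allows any fixed ratio $\ell/q$ below
$(1-\eta)^2$. No constant factor is lost in front of $\lmin(\mW_\ell)$. Some cap on
$\mu$ is unavoidable, since $\lambda_k=(1-\eta)\lambda_k^*$ is admissible and gives
$\|e_{k+1}\|\ge\eta\|e_k\|$.

\begin{cor}\label{cor:tail}
Let $q\ge2$ satisfy $(1-\eta)\sqrt q\ge36\sqrt{\log q}$. Put
$\ell=\lfloor(1-\eta)^2q/4\rfloor$ and let $\varepsilon\in(0,1)$. Then
$\E\|x_k-x_*\|_\mB^2\le\varepsilon\|x_0-x_*\|_\mB^2$ whenever
\[
k\ge\Bigl(\frac2\ell\sum_{i>\ell/2}\frac{\alpha_i}{\alpha_r}\Bigr)\log\frac1\varepsilon
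+\frac{16}{1-\eta}\log\frac{3\kappa}{\varepsilon}.
\]
\end{cor}
\begin{proof}
The hypotheses of Theorem~\ref{thm:gauss} hold with $\sigma=(1-\eta)/4$. Define $\mu$
by $1/\mu=4/\sigma+\frac2\ell\sum_{i>\ell/2}\alpha_i/\alpha_r$. The corresponding
$\gamma=\alpha_r(1/\mu-1)$ is at least $\frac2\ell\sum_{i>\ell/2}\alpha_i$. Hence
$\df(\mu)\le\ell/2+\sum_{i>\ell/2}\alpha_i/\gamma\le\ell$, and \eqref{eq:main} applies.
\end{proof}

The leading $\lfloor\ell/2\rfloor$ singular values thus enter only through an
additive logarithm, although they may dominate the residuals that the solver tests.

\subsection{Block Kaczmarz and Block Coordinate Descent}
Now let the columns of $\mS_k$ be independent copies of a random vector $s$ with
$\E[ss^\top]=\mI$. Suppose that, for some $\gamma>0$ and $N\ge1$,
\begin{equation}\label{eq:lev}
s^\top\mA(\mA^\top\mA+\gamma\mB)^{-1}\mA^\top s\le N\qquad\text{almost surely.}
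\end{equation}

\begin{thm}\label{thm:sampling}
Let $\epsilon:=(1-\eta^2)/8$. Assume \eqref{eq:lev} and
\[
q\ge\frac{9N}{\epsilon^2}\log\frac{32N\log(4\kappa)}{\epsilon}.
\]
Then the iterates of Algorithm~\ref{alg} satisfy
\[
\E\|x_k-x_*\|_\mB^2\le2\Bigl(1-\frac\mu2\Bigr)^k\|x_0-x_*\|_\mB^2,
\qquad
\mu:=\min\Bigl\{\frac{\alpha_r}{\alpha_r+\gamma},\frac{\epsilon}{\log(4\kappa)}\Bigr\}.
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:sampling}.\end{proof}

\begin{rem}
Uniform sampling with replacement corresponds to $s=\sqrt m\,\mI_{:i}$. Then
\eqref{eq:lev} holds with $N$ equal to $m$ times the largest ridge leverage score. For
iRBCD this is $n\max_i[\mA(\mA+\gamma\mI)^{-1}]_{ii}$. For iRBK, a randomized
Hadamard transform of the equations gives \eqref{eq:lev} with
$\sqrt N=\sqrt{\tr\mT}+\sqrt{8\log(m/p_0)}$ with probability at least $1-p_0$, by the
argument of \cite[Lemma 3.3]{TroppSRHT}. The choice $\gamma=\frac1j\sum_{i>j}\alpha_i$
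gives $\tr\mT\le2j$. Blocks of size $j/(1-\eta)^2$, up to logarithms, therefore remove
$j$ leading singular values from the rate. This is the type of guarantee obtained in
\cite{DY,DLNR} with preconditioned inner solves.
\end{rem}

\begin{rem}
The dual iterates $y_0=0$, $y_{k+1}=y_k+\mS_k\lambda_k$ have dual suboptimality
$\frac12\|x_k-x_*\|_\mB^2$; see \cite[Section 5]{LR}. All our bounds therefore hold for
inexact stochastic dual subspace ascent stopped by \eqref{eq:adm}.
\end{rem}

\section{Lower Bounds}\label{sec:lower}
In this section the sketches are Gaussian, $\eta\in(0,1)$, and
\begin{equation}\label{eq:hard}
\mA=\operatorname{diag}(1,\dots,1,\kappa^{-1/2})\in\R^{\ell\times\ell},
\qquad\mB=\mI,\qquad b=0 .
\end{equation}
The exact method with $\ell$ columns solves this system in one step, so
$\lmin(\mW_\ell)=1$. If $\sqrt{\ell/q}\le1-\eta-2\sigma$ and $q$ is large,
Theorem~\ref{thm:gauss} gives the rate $\sigma/4$ for every $\kappa$. Just above the
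threshold, the rate can be exponentially small in $q$.

\begin{thm}\label{thm:sharp}
Let $0<\sigma<\eta$ and $\ell=\lceil(1-\eta+\sigma)^2q\rceil$. There is
$q_0=q_0(\eta,\sigma)$ such that, for $q\ge q_0$ and $\kappa\ge512/\sigma^2$, some
$x_0\neq x_*$ and some admissible inner solver give
\[
\E\|x_k-x_*\|^2\ge
\Bigl(1-\frac{256}{\sigma^2\kappa}-3e^{-\sigma^2q/32}\Bigr)^k\|x_0-x_*\|^2
\qquad\text{for all }k\ge0 .
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The solver in the proof has $\lambda_k^\top d_k=\lambda_k^\top\mM_k\lambda_k>0$
whenever $d_k\ne0$. Its output is therefore the first CG iterate for a positive
definite preconditioner that maps $d_k$ to $\lambda_k$. Worst-case variable
preconditioners of this kind appear in \cite{KL}. Part of the sketch size is lost with
an ordinary solver as well.

\begin{thm}\label{thm:minres}
Let $0<\eta_0<\eta$, $\ell=\lceil(1-\eta_0^2)q\rceil$ and $x_0=(0,\dots,0,1)$. Let
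$\lambda_k$ be the first unpreconditioned MINRES iterate that passes the residual test.
There are $c_0,q_0>0$, depending only on $\eta_0$ and $\eta$, such that for $q\ge q_0$
and $k\le c_0\kappa/q$,
\[
\Prob\bigl(\|x_k-x_*\|\ge\tfrac12\|x_0-x_*\|\bigr)\ge1-ke^{-c_0q}.
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:minres}.\end{proof}

The last result shows that a delay $k_0$ valid for all large $q$ must grow like
$\log\kappa$.

\begin{thm}\label{thm:delay}
Let $\ell=2\le q$. There are $x_0\neq x_*$ and an admissible inner solver such that, for
$k\le\log(\sqrt\kappa/4)/\log(8/\eta)$,
\[
\Prob\bigl(\|x_k-x_*\|^2\ge\tfrac12\|x_0-x_*\|^2\bigr)\ge1-3ke^{-q/8}.
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{rem}
The second condition in \eqref{eq:adm} cannot be dropped, however small $\eta>0$ is.
Take $\mA=\mB=\mI_q$ with $q\ge2$, and let $e$ be the first coordinate vector. Let $v$
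be a unit vector with $\|\mC v\|=s_{\min}(\mC)$. The point
$e-g=\eta\|\mC e\|\,v/s_{\min}(\mC)$ passes the residual test. Now $s_{\min}(\mC)$ is at
most the distance from the last column of $\mC$ to the span of the others. This distance
is the modulus of a standard normal variable independent of $\mC e$. Hence
$\E\|e-g\|^2=\infty$.
\end{rem}

\section{Conclusion}
A fixed relative residual tolerance is enough for sketch-and-project to keep its
insensitivity to large singular values. For Gaussian sketches and solvers that do not
overshoot, its worst-case cost is asymptotically a factor $(1-\eta)^2$ in the sketch
size.

Our bounds count outer iterations in exact arithmetic, and the lower-order constants
have not been optimized. For unpreconditioned MINRES, Theorems~\ref{thm:gauss} and
\ref{thm:minres} place the factor between $(1-\eta)^2$ and $1-\eta^2$. We have not
determined its value for that solver or for unpreconditioned CG.

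{\footnotesize
\begin{thebibliography}{99}
\bibitem{DES} R.~S. Dembo, S.~C. Eisenstat and T.~Steihaug. Inexact Newton methods.
\emph{SIAM J. Numer. Anal.}, 19, 1982.
\bibitem{DLNR} M.~Derezi\'nski, D.~LeJeune, D.~Needell and E.~Rebrova. Fine-grained
analysis and faster algorithms for iteratively solving linear systems. arXiv:2405.05818.
\bibitem{DNRY} M.~Derezi\'nski, D.~Needell, E.~Rebrova and J.~Yang. Randomized Kaczmarz
methods with beyond-Krylov convergence. arXiv:2501.11673.
\bibitem{DR} M.~Derezi\'nski and E.~Rebrova. Sharp analysis of sketch-and-project methods
via a connection to randomized singular value decomposition. arXiv:2208.09585.
\bibitem{DY} M.~Derezi\'nski and J.~Yang. Solving dense linear systems faster than via
preconditioning. arXiv:2312.08893.
\bibitem{Maia} L.~Farias Maia. Block decomposable methods for large-scale optimization
problems. arXiv:2601.09010.
\bibitem{Gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape
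through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture
Notes in Math. 1317, 1988.
\bibitem{GR} R.~M. Gower and P.~Richt\'arik. Randomized iterative methods for linear
systems. \emph{SIAM J. Matrix Anal. Appl.}, 36, 2015.
\bibitem{Hanke} M.~Hanke. Regularizing properties of a truncated Newton-CG algorithm for
nonlinear inverse problems. \emph{Numer. Funct. Anal. Optim.}, 18, 1997.
\bibitem{KL} A.~V. Knyazev and I.~Lashuk. Steepest descent and conjugate gradient methods
with variable preconditioning. \emph{SIAM J. Matrix Anal. Appl.}, 29, 2007.
\bibitem{LR} N.~Loizou and P.~Richt\'arik. Convergence analysis of inexact randomized
iterative methods. arXiv:1903.07971.
\bibitem{Silverstein} J.~W. Silverstein. The smallest eigenvalue of a large dimensional
Wishart matrix. \emph{Ann. Probab.}, 13, 1985.
\bibitem{TRG} R.~Tappenden, P.~Richt\'arik and J.~Gondzio. Inexact coordinate descent:
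complexity and preconditioning. \emph{J. Optim. Theory Appl.}, 170, 2016.
\bibitem{TroppSRHT} J.~A. Tropp. Improved analysis of the subsampled randomized Hadamard
transform. \emph{Adv. Adapt. Data Anal.}, 3, 2011.
\bibitem{Tropp} J.~A. Tropp. An introduction to matrix concentration inequalities.
\emph{Found. Trends Mach. Learn.}, 8, 2015.
\bibitem{ZKSS} L.~Zhou, F.~Koehler, D.~J. Sutherland and N.~Srebro. Optimistic rates: a
unifying theory for interpolation learning and regularization in linear regression.
arXiv:2112.04470.
\end{thebibliography}}

\appendix
\section{Technical Preliminaries}
We use the following known facts. A Gaussian vector or matrix always has independent
standard normal entries.
\begin{enumerate}
\item[(F1)] A $1$-Lipschitz function of a Gaussian vector has variance at most $1$. It
deviates by more than $t$ from its mean, or from its median, in a given direction with
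probability at most $e^{-t^2/2}$. If $\chi$ is the norm of a Gaussian vector in $\R^q$,
then $\Prob(\chi>2\sqrt q)\le e^{-q/2}$ and $\Prob(\chi<(1-x)\sqrt q)\le e^{-x^2q/2}$ for
$x\in(0,1)$.
\item[(F2)] (Gordon \cite{Gordon}.) Let $\mG\in\R^{q\times r}$, $h\in\R^q$ and $z\in\R^r$
be Gaussian, and let $\psi$ be continuous. Then
\[
\E\min_{\|y\|=1}\bigl(\|\mG y\|+\psi(y)\bigr)\ge
\E\|h\|+\E\min_{\|y\|=1}\bigl(z^\top y+\psi(y)\bigr).
\]
\item[(F3)] (Silverstein \cite{Silverstein}.) If $\mG\in\R^{q\times j}$ is Gaussian,
$q\to\infty$ and $j/q\to x\in(0,1)$, then $s_{\min}(\mG)/\sqrt q\to1-\sqrt x$ in
probability.
\item[(F4)] (Matrix Bernstein inequality \cite[Theorem 7.7.1]{Tropp}.) Let $\mX_j$ be
independent centered symmetric matrices with $\mX_j\preceq L\mI$ and
$\sum_j\E\mX_j^2\preceq\mV$. For $t\ge\|\mV\|^{1/2}+L/3$,
\[
\Prob\Bigl(\lambda_{\max}\Bigl(\sum_j\mX_j\Bigr)\ge t\Bigr)
\le\frac{4\tr\mV}{\|\mV\|}\exp\Bigl(-\frac{t^2/2}{\|\mV\|+Lt/3}\Bigr).
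\]
\end{enumerate}

\begin{lem}\label{lem:gordon}
Let $\mG\in\R^{q\times r}$ be Gaussian. Fix $0\prec\mT\preceq\mI$, $0\neq w\in\R^r$,
$t\ge0$ and $\beta\ge\sqrt{\tr\mT}+1$. With probability at least $1-e^{-t^2/2}$,
\[
(\sqrt q-3-t)\|y\|\le\|\mG y\|+\beta\|y-w\|_{\mT^{-1}}\qquad\text{for all }y\in\R^r .
\]
\end{lem}
\begin{proof}
Define the seminorm $\psi(y):=\beta\min_{a\in\R}\|y-aw\|_{\mT^{-1}}$ and the set
$\mathcal E:=\{v\perp w:\|v\|_\mT\le\beta\}$. For $v\in\mathcal E$ we have
$v^\top y=v^\top(y-aw)$ for all $a$, and so $|v^\top y|\le\psi(y)$. Split the Gaussian
vector $z=z_\parallel+z_\perp$ into components parallel and orthogonal to $w$. Then
\[
\min_{\|y\|=1}\bigl(z^\top y+\psi(y)\bigr)\ge-\dist(z,\mathcal E)\ge-\|z_\parallel\|-f,
\qquad f:=\dist(z_\perp,\mathcal E).
\]
The variable $\|z_\perp\|_\mT^2$ has mean at most $\tr\mT$ and variance at most
$2\tr\mT$. Also $\beta^2\ge\tr\mT+\sqrt{2\tr\mT}$. Cantelli's inequality therefore gives
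$\Prob(f>0)\le1/2$. By Cauchy--Schwarz, $(\E f)^2\le\frac12\E f^2$. Hence
$(\E f)^2\le\operatorname{Var}f\le1$ by (F1).

We also have $\E\|z_\parallel\|\le1$ and $\E\|h\|\ge\sqrt{q-1}\ge\sqrt q-1$. By (F2), the
$1$-Lipschitz function $\mG\mapsto\min_{\|y\|=1}(\|\mG y\|+\psi(y))$ has mean at least
$\sqrt q-3$. The claim follows from (F1), homogeneity in $y$, and
$\psi(y)\le\beta\|y-w\|_{\mT^{-1}}$.
\end{proof}

\section{Proofs of Main Results}
In one-step estimates we condition on the past and drop the index $k$. If $e=0$, then
$g=0$ by \eqref{eq:adm2}, so we may assume $e\neq0$. For Gaussian sketches
$\mC=\mG\mK^{1/2}$, where $\mG=\mS^\top\mU$ is Gaussian with columns $z_1,\dots,z_r$. In
that case
\[
\chi:=\|\mC e\|/\|e\|_\mK
\]
is distributed as the norm of a Gaussian vector in $\R^q$.

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
Note that $\tau\in(0,1]$. Write $\phi(X,V):=X^{1-\tau}(X+V/\tau)^\tau$. Let $X>0$,
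$0\le X'\le X$, $V,V'\ge0$ and $Y:=X+V/\tau$. By the weighted AM--GM inequality,
\begin{equation}\label{eq:amgm}
\frac{\phi(X',V')}{\phi(X,V)}
\le1+(1-\tau)\frac{X'-X}{X}+\frac{\tau(X'-X)+V'-V}{Y}
\le1+\frac{X'+V'-X-V}{Y}.
\end{equation}
The second inequality uses $X'\le X\le Y$.

Take $X=\|e\|^2$, $X'=\|e-g\|^2$, $V=V(e)$ and $V'=V(e-g)$. By \eqref{eq:descent},
\eqref{eq:amgm} and $\delta=\mu/\tau$,
\begin{equation}\label{eq:good}
\E\Bigl[\frac{\Phi(e-g)}{\Phi(e)}\Bigm|\cG\Bigr]
\le1-\frac{\mu X+\delta V}{X+V/\tau}=1-\mu .
\end{equation}
Since $\gamma\mu=\alpha_r(1-\mu)\ge\alpha_r/2$, we have
$V(e)/\tau\le2c\delta\kappa\|e\|^2$. Thus, for all $e$,
\begin{equation}\label{eq:sandwich}
\|e\|^2\le\Phi(e)\le\Lambda^\tau\|e\|^2 .
\end{equation}

We claim that $\E[(\Phi(e-g)/\Phi(e)-1)\mathbf 1_{\cG^c}]\le\zeta$. In case (i), this
follows from \eqref{eq:sandwich} and $X'\le X$. In case (ii), \eqref{eq:adm2} gives
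$X'+V'/\Xi\le X+V$. Then \eqref{eq:amgm} yields
\[
\phi(X',V')\le\Xi^\tau\phi(X',V'/\Xi)\le\Xi^\tau\phi(X,V)\le(1+\tau\Xi)\,\phi(X,V),
\]
and $\E[\Xi\mathbf 1_{\cG^c}]\le L\sqrt p$ by Cauchy--Schwarz. This proves the claim.

Together with \eqref{eq:good}, the claim gives
$\E\Phi(e-g)\le(1-(1-p)\mu+\zeta)\Phi(e)$. Iterate this bound and apply
\eqref{eq:sandwich} at both ends.\qed

\subsection{Proof of Lemma~\ref{lem:exact}}\label{app:exact}
Here $z_i\in\R^\ell$. For $\varepsilon>0$ put
\[
\mR:=\Bigl(\varepsilon\mI+\sum_{i<r}\alpha_iz_iz_i^\top\Bigr)^{-1},\qquad
t:=\tr\mR,\qquad\bar t:=\E t,\qquad\varphi_i(x):=\frac{\alpha_ix}{1+\alpha_ix}.
\]
For $i<r$, differentiation with respect to $z_i$ gives
\[
\operatorname{div}(\mR z_i)=t-\alpha_it\,z_i^\top\mR z_i-\alpha_iz_i^\top\mR^2z_i,
\qquad\nabla t=-2\alpha_i\mR^2z_i .
\]
Apply Gaussian integration by parts, $\E[z_i^\top F]=\E[\operatorname{div}F]$, to
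$F=\varphi_i(t)\mR z_i$. This is allowed because $\|\mR\|\le1/\varepsilon$. Using
$(1+\alpha_it)\varphi_i(t)=\alpha_it$, we obtain
\[
\E[t\varphi_i(t)]=\E\bigl[t\,\alpha_iz_i^\top\mR z_i
+\varphi_i(t)\,\alpha_iz_i^\top\mR^2z_i
+2\varphi_i'(t)\,\alpha_iz_i^\top\mR^3z_i\bigr].
\]
We have $\varphi_i\le1$ and $\varphi_i'(t)\le1/(4t)$. Moreover
$\sum_{i<r}\alpha_iz_i^\top\mR^jz_i\le\tr\mR^{j-1}$ for $j=1,2,3$, and
$\tr\mR^2\le t^2$. Summing over $i<r$ therefore gives
\[
\sum_{i<r}\E[t\varphi_i(t)]\le(\ell+2)\bar t .
\]
Each function $x\varphi_i(x)$ is convex, so $\sum_{i<r}\varphi_i(\bar t)\le\ell+2$ by
Jensen's inequality. Taking $\gamma=1/\bar t$ in \eqref{eq:df}, we find
\[
\df(\varphi_r(\bar t))=\sum_{i\le r}\varphi_i(\bar t)\le\ell+3 .
\]

The Sherman--Morrison formula and the concavity of $\varphi_r$ give
\[
\E\bigl[\alpha_rz_r^\top(\varepsilon\mI+\mM)^{-1}z_r\bigr]
=\E\varphi_r(z_r^\top\mR z_r)\le\varphi_r(\bar t).
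\]
As $\varepsilon\downarrow0$, the left side increases to the $(r,r)$ entry of
$\E[\mC^\top\mM^\dagger\mC]=\mQ^\top\mW_\ell\mQ$. This matrix is positive definite, so
the entry is at least $\lmin(\mW_\ell)$. Since $\df$ is increasing and continuous, the
lemma follows.\qed

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
By Lemma~\ref{lem:exact}, it suffices to treat $\mu\in(0,\sigma/4]$ with
$\df(\mu)\le\ell+3$. Condition \eqref{eq:size} forces $\eta+\sigma<1$, $q\ge2$ and
$q\ge81\log q$. Hence $q>56$, $\log q>4$ and
$q-\ell\ge(\sqrt q-\sqrt\ell)^2>324$.

\paragraph{Parameters.}
We apply Theorem~\ref{thm:general} at the slightly larger rate
$\mu':=(1+1/q)\mu\le\sigma/2$. Choose $\gamma$ so that $\mu'=\alpha_r/(\alpha_r+\gamma)$.
By concavity,
\[
\tr\mT=\df(\mu')\le(1+1/q)(\ell+3)\le\ell+4 .
\]
Set
\[
t:=6\sqrt{\log q},\quad a:=\sqrt q-3-t,\quad
\beta:=a-\Bigl(\eta+\frac\sigma2\Bigr)\sqrt q,\quad
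\nu:=\frac\beta a,\quad\delta:=\frac\sigma2,\quad p:=q^{-18}.
\]
By \eqref{eq:size} and $\log q>4$, we have $\beta\ge\sqrt\ell+3+\sigma\sqrt q/2$. It
follows that $\beta\ge\sqrt{\tr\mT}+1$ and $\nu\in(0,1)$. The quantities in
\eqref{eq:params} satisfy
\[
c=\frac{a-\beta}{\beta}\le\frac2\sigma\le q,\qquad
\Lambda\le3\kappa,\qquad\tau=\frac{2\mu'}{\sigma}.
\]

\paragraph{Assumption~\ref{ass}.}
Let $\cG$ be the event of Lemma~\ref{lem:gordon} for $w=\mK^{1/2}(e-\mT e)$. It has
probability at least $1-p$. For $y=\mK^{1/2}(e-g)$ we have
$\|y-w\|_{\mT^{-1}}=\|g-\mT e\|_{\mK+\gamma\mI}$. The residual test gives
$\|\mG y\|\le\eta\chi\|e\|_\mK$. So, on $\cG$,
\[
\|e-g\|_\mK\le(1-\nu)\frac{\eta\chi}{a-\beta}\|e\|_\mK+\nu\|g-\mT e\|_{\mK+\gamma\mI}.
\]
By convexity of the square, \eqref{eq:transfer} holds with
$Z:=(1-\nu)\eta^2\chi^2/(a-\beta)^2$. Moreover
\[
\E Z=(1-\nu)\Bigl(\frac{\eta}{\eta+\delta}\Bigr)^2\le(1-\nu)(1-\delta)^2 .
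\]
Since $Z\ge0$ and $p\le\delta$, we get $\E[Z\mid\cG]\le(1-\nu)(1-\delta)$.

\paragraph{A bound valid outside $\cG$.}
Let $J:=\{i:\alpha_i>q\gamma\}$. For $i\in J$ we have $\mT_{ii}>q/(q+1)$, and for
$i\notin J$ we have $\alpha_i\le(q+1)\gamma\mT_{ii}$. Therefore
\[
|J|\le(1+1/q)\tr\mT\le\ell+5,\qquad\sum_{i\notin J}\alpha_i\le q^2\gamma .
\]
Split $\mG=[\mG_1,\mG_2]$ and $\mK^{1/2}g=(y_1,y_2)$ according to $J$ and its complement.
Put
\[
\omega^2:=\tr(\mG_1^\top\mG_1)^{-1},\qquad
\xi^2:=\frac1\gamma\sum_{i\notin J}\alpha_i\|z_i\|^2,
\]
with $\omega=0$ if $J$ is empty. Then $\|y_2\|\le\sqrt{q\gamma}\|g\|$ and
$\|\mG_2y_2\|\le\xi\sqrt\gamma\|g\|$. The residual test gives
$\|\mC g\|\le2\chi\|e\|_\mK$. Also $\|y_1\|\le\omega(\|\mC g\|+\|\mG_2y_2\|)$. Hence
\[
\|e-g\|_\mK\le(1+2\omega\chi)\|e\|_\mK+(\omega\xi+\sqrt q)\sqrt\gamma\,\|g\| .
\]
By Cauchy--Schwarz and $c\le q$, we obtain $V(e-g)\le\Xi\,(V(e)+\|g\|^2)$ with
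\[
\Xi:=2+8\omega^2\chi^2+2q\,\omega^2\xi^2+2q^2 .
\]

Each diagonal entry of $(\mG_1^\top\mG_1)^{-1}$ is the reciprocal of a chi-square
variable with $f=q-|J|+1\ge9$ degrees of freedom. Its fourth moment is
$[(f-2)(f-4)(f-6)(f-8)]^{-1}\le1$. The square of a standard normal variable has $L^4$
norm $105^{1/4}<4$. By the triangle inequality, the $L^4$ norms of $\omega^2$, $\chi^2$
and $\xi^2$ are at most $q$, $4q$ and $4q^3$. H\"older's inequality now gives
\[
(\E\Xi^2)^{1/2}\le2+34q^2+8q^5\le q^6 .
\]

\paragraph{Conclusion.}
Theorem~\ref{thm:general}(ii) applies with $\zeta=\tau q^6q^{-9}\le\mu'/q^2$. We have
\[
(1-p)\mu'-\zeta\ge(1-2q^{-2})(1+q^{-1})\mu\ge\mu .
\]
Finally, $\tau\le4\mu/\sigma$ gives $\Lambda^\tau\le e^{\mu k_0}\le(1-\mu)^{-k_0}$.\qed

\subsection{Proof of Theorem~\ref{thm:sampling}}\label{app:sampling}
Increasing $\gamma$ preserves \eqref{eq:lev}, so we may assume
$\mu=\alpha_r/(\alpha_r+\gamma)$. Let $a_1^\top,\dots,a_q^\top$ be the rows of $\mC$. Put
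\[
\widehat\mK:=\frac1q\sum_ja_ja_j^\top,\qquad\mF:=\mK-\widehat\mK,\qquad
v_j:=(\mK+\gamma\mI)^{-1/2}a_j,\qquad\mX_j:=\frac{\mT-v_jv_j^\top}{q}.
\]
Then $\E\mF=0$, $\E\mX_j=0$, $\|v_j\|^2\le N$ and $\tr\mT=\E\|v_j\|^2\le N$. Define
\[
\cG:=\Bigl\{\sum_j\mX_j\preceq\epsilon\mI\Bigr\}=\{\mF\preceq\epsilon(\mK+\gamma\mI)\},
\qquad
\mathcal B:=\Bigl\{\lambda_{\max}\Bigl(\sum_{j\ge2}\mX_j\Bigr)\ge\frac\epsilon2\Bigr\}.
\]
Since $\mX_1\preceq\mI/q\preceq(\epsilon/2)\mI$, we have $\cG^c\subseteq\mathcal B$. The
event $\mathcal B$ is independent of $a_1$.

Let $\mT'$ be $\mT$ with its first diagonal entry raised to $1$. Then
$\sum_j\E\mX_j^2\preceq\mV:=(N/q)\mT'$, with $\|\mV\|=N/q$ and $\tr\mV/\|\mV\|\le2N$.
As $q\ge9N/\epsilon^2$, (F4) applies with $L=1/q$ and $t=\epsilon/2$. It gives
\[
\Prob(\mathcal B)\le8N\exp\Bigl(-\frac{q\epsilon^2}{9N}\Bigr)
\le p:=\frac{\epsilon}{4\log(4\kappa)} .
\]

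Write $e-g=w-h$, where $w:=e-\mT e$ and $h:=g-\mT e$. Note that $\|w\|_\mK\le\|e\|_\mK$.
On $\cG$, the residual test and Young's inequality give
\begin{align*}
\|e-g\|_\mK^2&=\|e-g\|_{\widehat\mK}^2+w^\top\mF w-2h^\top\mF w+h^\top\mF h\\
&\le\underbrace{\eta^2\|e\|_{\widehat\mK}^2+w^\top\mF w
+\epsilon^{-1}\|\mF w\|_{(\mK+\gamma\mI)^{-1}}^2}_{=:Z\|e\|_\mK^2}
+2\epsilon\|h\|_{\mK+\gamma\mI}^2 .
\end{align*}
The first and third terms in $Z\|e\|_\mK^2$ are nonnegative. The first has mean
$\eta^2\|e\|_\mK^2$. The third has mean at most
\[
\frac{1}{\epsilon q}\E\bigl[\|v_1\|^2(a_1^\top w)^2\bigr]
\le\frac{N}{\epsilon q}\|w\|_\mK^2\le\epsilon\|e\|_\mK^2 .
\]
For the second term we use $\E\mF=0$, the symmetry of $\cG$ in the rows, and the
independence of $a_1$ and $\mathcal B$:
\[
\E[w^\top\mF w\,\mathbf 1_\cG]\le\E[w^\top\widehat\mK w\,\mathbf 1_{\cG^c}]
=\E[(a_1^\top w)^2\mathbf 1_{\cG^c}]\le\Prob(\mathcal B)\|w\|_\mK^2
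\le\epsilon\|e\|_\mK^2 .
\]
Since $\eta^2=1-8\epsilon$, it follows that
\[
\E[Z\mid\cG]\le\frac{1-6\epsilon}{1-\epsilon}\le(1-3\epsilon)(1-2\epsilon).
\]

Thus Assumption~\ref{ass} holds with $\nu=2\epsilon$ and $\delta=3\epsilon$, and
$\mu\le\min\{\delta,1/2\}$. We have $\Lambda\le4\kappa$ and
$\tau\log\Lambda\le\mu\log(4\kappa)/(3\epsilon)\le1/3$. Hence $\Lambda^\tau\le2$ and
$p(\Lambda^\tau-1)\le2p\tau\log\Lambda\le\mu/6$. As $p\le1/4$,
Theorem~\ref{thm:general}(i) completes the proof.\qed

\subsection{Proofs of Theorems~\ref{thm:sharp} and \ref{thm:delay}}\label{app:lower}
For \eqref{eq:hard} we have $e_k=x_k$ and $\mC=[\mG_1,\kappa^{-1/2}z_\ell]$, where $\mG_1$
consists of the first $\ell-1$ columns of $\mG$. Since $q\ge\ell$, almost surely every
$g\in\R^\ell$ has the form $-\mC^\top\lambda$.

\paragraph{The step.}
Say that $e$ has \emph{slope} $\rho$ if $e=h(\rho u,1)$ with $h>0$ and $\|u\|=1$. Let
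$0<\rho'\le\rho<1$. Choose a unit vector $v$ with $\|\mG_1v\|=s_{\min}(\mG_1)$ and
$u^\top v\le0$. Let $e'$ be the orthogonal projection of $e$ onto the line spanned by
$(\rho'v,1)$. Then
\[
e'=h'(\rho'v,1),\qquad h'=h\,\frac{1+\rho\rho'u^\top v}{1+\rho'^2}\in(0,h],
\]
so $e'$ has slope $\rho'$. The step $g=e-e'$ satisfies the second condition in
\eqref{eq:adm2} with equality. Since $\|g\|\le\|e-h(\rho'v,1)\|\le2\rho h$,
\begin{equation}\label{eq:slow}
\|e'\|^2\ge(1-4\rho^2)\|e\|^2 .
\end{equation}
We have $\|\mC e\|\ge\chi\rho h$, so the residual test holds whenever
\begin{equation}\label{eq:pass}
\rho's_{\min}(\mG_1)+\kappa^{-1/2}\|z_\ell\|\le\eta\rho\chi .
\end{equation}
The solvers below take this step if \eqref{eq:pass} holds, and the exact step otherwise.

\paragraph{Theorem~\ref{thm:sharp}.}
Let $\rho=\rho'=8/(\sigma\sqrt\kappa)$, and let $x_0$ have slope $\rho$. By (F3),
$s_{\min}(\mG_1)/\sqrt q\to\eta-\sigma$ in probability. So for large $q$ the median of
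$s_{\min}(\mG_1)$ is at most $(\eta-3\sigma/4)\sqrt q$. By (F1), with probability at least
$1-3e^{-\sigma^2q/32}$,
\[
s_{\min}(\mG_1)\le(\eta-\sigma/2)\sqrt q,\qquad\|z_\ell\|\le2\sqrt q,\qquad
\chi\ge(1-\sigma/4)\sqrt q .
\]
On this event the left side of \eqref{eq:pass} is at most
$\rho(\eta-\sigma/4)\sqrt q\le\eta\rho\chi$, and the next iterate again has slope $\rho$.
By \eqref{eq:slow} and induction,
\[
\E\|e_k\|^2\ge\bigl(1-3e^{-\sigma^2q/32}\bigr)^k(1-4\rho^2)^k\|e_0\|^2 .
\]
Here $4\rho^2=256/(\sigma^2\kappa)\le1/2$. Taking $q_0$ so large that
$3e^{-\sigma^2q_0/32}\le1/2$ gives the claim.\qed

\paragraph{Theorem~\ref{thm:delay}.}
Let $\rho_i:=\frac14(\eta/8)^i$, and let $x_0$ have slope $\rho_0$. In step $i$ use
$\rho=\rho_i$ and $\rho'=\rho_{i+1}$. By (F1), with probability at least $1-3e^{-q/8}$ both
columns of $\mG$ have norm at most $2\sqrt q$ and $\chi\ge\sqrt q/2$. For $i<k$ we have
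$\rho_{i+1}\ge\kappa^{-1/2}$. On this event the left side of \eqref{eq:pass} is therefore at
most $4\sqrt q\,\rho_{i+1}\le\eta\rho_i\chi$. If the event occurs in each of the first $k$
steps, then \eqref{eq:slow} gives
$\|e_k\|^2\ge(1-4\sum_i\rho_i^2)\|e_0\|^2\ge\frac12\|e_0\|^2$.\qed

\begin{rem}\label{rem:onestep}
The same computation applies with $\rho'=\kappa^{-1/2}$ and $\rho=8\rho'/\eta<1$. With
probability at least $1-3e^{-q/8}$, it gives an admissible step that removes at most a
fraction $256/(\eta^2\kappa)$ of the squared error.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:minres}}\label{app:minres}
We keep the notation $\mC=[\mG_1,\kappa^{-1/2}z_\ell]$. Let $\eta_1:=(\eta_0+\eta)/2$.
Implied constants depend only on $\eta_0$ and $\eta$. Let $\beta$ be the distance from
$z_\ell$ to the range of $\mG_1$. Then $\beta^2$ is chi-square with
$q-\ell+1\le\eta_0^2q+1$ degrees of freedom. By (F1) and (F3), there are $c_0,c_1>0$ such
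that for large $q$, with probability at least $1-e^{-c_0q}$,
\begin{equation}\label{eq:event}
\beta\le\eta_1\chi,\qquad\beta\le\sqrt q,\qquad s_{\min}(\mG)\ge c_1\sqrt q .
\end{equation}
We analyze one step on this event.

\paragraph{The spectrum of the sketch.}
Let $t_1\ge\dots\ge t_\ell>0$ be the eigenvalues of $\mC^\top\mC$, with unit eigenvectors
$v_i$. The last diagonal entry of $(\mC^\top\mC)^{-1}$ equals $\kappa/\beta^2$, so
$t_\ell\le\beta^2/\kappa$. By interlacing, $t_{\ell-1}\ge s_{\min}(\mG_1)^2\ge c_1^2q$. Also
$\|\mA v_\ell\|\le\sqrt{t_\ell}/s_{\min}(\mG)=O(\kappa^{-1/2})$. Hence, up to sign, $v_\ell$
is within $O(\kappa^{-1/2})$ of the last coordinate vector.

The weights $w_i:=t_i(v_i^\top e)^2$ sum to $\|d\|^2=\chi^2\|\mA e\|^2$, and
\[
w_\ell\le\beta^2\|e\|^2/\kappa\le\beta^2\|\mA e\|^2\le\eta_1^2\|d\|^2 .
\]

\paragraph{The residual polynomial.}
Suppose MINRES stops at step $j$, where $1\le j\le\ell$. Then $e-g=P(\mC^\top\mC)e$, where
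$P$ minimizes $\sum_iw_iP(t_i)^2$ among polynomials of degree at most $j$ with $P(0)=1$.
This $P$ is the $j$th orthogonal polynomial for the weights $w_it_i$, so its $j$ roots lie in
$[t_\ell,t_1]$. Let $\vartheta$ be the smallest root and write
$P(t)=(1-t/\vartheta)\widetilde P(t)$.

Step $j-1$ failed the test, so $\sum_iw_i\widetilde P(t_i)^2>\eta^2\|d\|^2$. On the other
hand, $0\le\widetilde P(t_\ell)\le1$. The index $\ell$ therefore carries at most a fraction
$\eta_1^2/\eta^2$ of the weights $w_i\widetilde P(t_i)^2$. Because $t_\ell$ is the smallest
eigenvalue, the same is true of the weights $w_it_i\widetilde P(t_i)^2$.

Orthogonality of $P$ and $\widetilde P$ says that $\vartheta$ is the mean of the $t_i$ under
these last weights. So $\vartheta\ge(1-\eta_1^2/\eta^2)t_{\ell-1}$, and
\[
0\le1-P(t_\ell)\le jt_\ell/\vartheta=O(q/\kappa).
\]

\paragraph{Summation.}
Since $\|e\|\le1$, we get $|v_\ell^\top g|=O(q/\kappa)$. The last coordinate of $g$ is thus
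$O(q/\kappa+\kappa^{-1/2}\|g\|)$. By \eqref{eq:adm2}, $\sum_i\|g_i\|^2\le\|e_0\|^2=1$. If
\eqref{eq:event} holds in each of the first $k$ steps, the last coordinate of the iterate
therefore moves by $O(kq/\kappa+\sqrt{k/\kappa})$ in total. After decreasing $c_0$, this is
at most $1/2$ for $k\le c_0\kappa/q$.\qed

\end{document}
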